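# Bock: Instance-Optimal Betweenness Centrality Approximation

Claude

*Autonomous unpublished manuscript*

*"Frustra fit per plura quod potest fieri per pauciora"* — William of Ockham

We present Bock, a framework for estimating the Betweenness Centrality (BC) of all vertices whose cost, *on each individual graph*, is comparable to that of every correct algorithm. Let $\mathrm{OPT}_\varepsilon(G)$ be the least number of adjacency-list queries made on $G=(V,E)$ by an algorithm that has additive error $\varepsilon$ on all weighted multigraphs. That algorithm may be designed with $G$ in mind. For any fixed $\kappa>0$, we achieve error $(1+\kappa)\varepsilon$ with

$$O\left(1/\varepsilon+|E|/|V|\right)\cdot\mathrm{OPT}_\varepsilon(G)$$

queries, and we prove that neither term of this ratio can be improved. The same theory ranks the three standard BC estimators by cost, and shows that none of them attains the optimal ratio. A variance-aware version gives constant relative error for all vertices of BC at least $p$, with $p^{-1/4}\log(2/p)$ in place of $1/\varepsilon$.

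**Additional Key Words and Phrases:** Bidirectional search, Instance optimality, Metric entropy, Query complexity, Sublinear algorithms

## 1 INTRODUCTION

The BC of a vertex is the probability that it lies inside a random Shortest Path (SP) between two random vertices [1, 13]. Brandes's exact algorithm [6] searches the graph from every vertex, so on large graphs BC is estimated from a sample. One can sample sources (the bp estimator), pairs of vertices (ab), or single SPs (rk).

Cousins, Wohlgemuth, and Riondato [10] placed the three estimators in one framework. They proved that, per sample, bp is statistically best and rk is worst. Per unit of time, their experiments usually favored ab. They left open a theory of which estimator is more efficient on which graph, and warned that it might be of no use to someone who must choose before seeing the graph.

Worst-case analysis says little here, because on a bad graph even one sample reads the whole input. We therefore ask whether one algorithm can be nearly as cheap on every graph as any other, whether or not the other uses sampling. We answer this question with cost measured in accesses to the graph.

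**Contributions.** Let $n=|V|$ and $\bar d=|E|/n$.

- We give an algorithm with error $(1+\kappa)\varepsilon$ that makes $O(1/\varepsilon+\bar d)\cdot\mathrm{OPT}_\varepsilon(G)$ queries on every directed or undirected weighted graph (Thm. 5.5). The term $\bar d$ appears only when $\mathrm{OPT}_\varepsilon(G)=\Omega(n)$. Both terms are necessary (Thm. 6.1).
- We prove a lower bound that holds on each graph. An algorithm that reads too little cannot rule out a hidden vertex of high BC, and so a cheap correct algorithm forces most bidirectional searches to be cheap (Sect. 5.1).
- We determine the ratios of ab and rk, and show that the ratio of bp is unbounded (Table 1). The optimum is attained by an *anchored* estimator, whose pairs share endpoints.
- We give a variance-aware guarantee, with a much smaller ratio for relative error (Thm. 5.1).
- To keep $n$ out of the ratio, we show that any $m$ pairs distinguish only $O(m^3)$ vertices at a fixed resolution, however many SPs there are (Thm. 4.1).

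*Table 1. Ratio of cost to the optimum, for additive error $\varepsilon$, $\bar d=O(1)$, and large $n$. The pairs of rk and ab are evaluated by bidirectional search.*

| Method | Worst ratio over all graphs |
|---|---|
| bp | $\Omega(\varepsilon n)$ |
| rk | $\Theta(\varepsilon^{-3/2}\log n)$ |
| ab | $\Theta(\varepsilon^{-3/2})$ |
| Bock | $\Theta(\varepsilon^{-1})$ |
| Any algorithm | $\Omega(\varepsilon^{-1})$ |

The proofs of Thms. 4.1 and 4.3 are in App. A.1.

## 2 RELATED WORK

Source sampling is due to Jacob et al. [17] and Brandes and Pich [7], with $O(\varepsilon^{-2}\log n)$ samples. Riondato and Kornaropoulos [23] introduced rk and replaced $n$ by the vertex-diameter. Their bound is independent of the graph when it is undirected with unique SPs. Riondato and Upfal [24] introduced ab. Cousins et al. [10] extended the vertex-diameter bound to all three estimators, and Pellegrina and Vandin [20] gave bounds in terms of variance and average path length.

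Borassi and Natale [4] reduced the cost of a sample by bidirectional search, which they analyzed on random graph models. None of these works compares an algorithm with all others on a given graph.

Instance optimality was introduced by Fagin et al. [12]. Haeupler et al. [14] proved that bidirectional search is instance-optimal for finding *one* SP in a weighted multigraph. We use their model, and their idea of modifying edges that a competitor rarely reads. Bertram et al. [2] and Požar [22] study that problem on simple graphs, where the average degree can also enter the ratio [2]. Bertram et al. [3] treat personalized PageRank. The single-pair bound does not transfer to BC: a BC algorithm need not find any particular SP, it may ignore some pairs, and it may share work among the rest.

We borrow several other ideas. The anchored estimator rests on Hoeffding's decomposition [16] and resembles a two-level multi-index Monte Carlo estimator [15]. Our search rule follows Pitt's vertex cover algorithm [21]; Chen et al. [8] use vertex covers for single-pair bidirectional search. Thm. 4.1 uses path switching, as in [18], and a three-path argument in the spirit of Coppersmith and Elkin [9]. The passage from it to uniform convergence follows Dudley [11] and Nolan and Pollard [19].

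## 3 PRELIMINARIES

The letter $C$ denotes absolute constants, which may change from line to line.

### 3.1 Betweenness Centrality

Graphs have vertex set $V=\{1,\dots,n\}$, with $n\ge2$, and positive edge weights. They may have loops and parallel edges. Throughout, either all graphs are directed or all are undirected. The distance from $s$ to $t$ is $d(s,t)\in[0,\infty]$.

Let $f_w(s,t)$ be the fraction of SPs from $s$ to $t$ that have $w$ as an internal vertex. It is $0$ if $s=t$ or $d(s,t)=\infty$. Let $\pi$ be uniform on $V\times V$, let $\pi g$ be the mean of a function $g$ under $\pi$, and let $\nu=n/(n-1)\le2$. The BC and the raw variance of $w$ are

$$\mathsf b(w)=\nu\,\pi f_w,\qquad \mathsf v(w)=\pi f_w^2\le\mathsf b(w).$$

The *error* of a vector of estimates $\tilde{\mathsf b}$ is $\max_w|\tilde{\mathsf b}(w)-\mathsf b(w)|$.

### 3.2 BC Estimation

Each standard estimator is $\nu$ times an average of independent terms. For $(s,t)\sim\pi$, the term is:

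- for rk, the indicator that $w$ is internal to a uniformly random SP from $s$ to $t$;
- for ab, the value $f_w(s,t)$;
- for bp, the mean of $f_w(s,t')$ over all $t'$, computed by a full search from $s$.

### 3.3 Queries, Competitors, and Searches

An algorithm knows $n$. Each vertex has an out-list and an in-list of edges, which coincide in undirected graphs. A *query* asks for the length of a list or for its $i$-th edge (name, endpoints, and weight). An index out of range returns $\bot$.

The *items* of $G$ are its vertices and edges. A query that returns an edge *reads* that edge. Any other query reads the vertex at which it is asked. Each item is read by at most two in-range queries, so $2(n+|E|)$ queries reveal the graph.

The *cost* of an algorithm on $G$ is one plus its expected number of queries. We define $\mathrm{OPT}_\varepsilon(G)$ as the infimum of this cost over algorithms that, on every graph, have error at most $\varepsilon$ with probability at least $2/3$. The ratios in Table 1 are taken against $\mathrm{OPT}_{c\varepsilon}$ for an absolute constant $c>0$; such a slack in accuracy also appears in [25]. Sect. 5.3 makes $c$ arbitrarily close to $1$.

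Our lower bounds apply to weaker competitors. A *$\theta$-detector* outputs, on every graph and with probability at least $2/3$, a set that contains every $w$ with $\mathsf b(w)>\theta$ and no $w$ with $\mathsf b(w)=0$. An algorithm with error $\varepsilon$ gives a $2\varepsilon$-detector by outputting $\{w:\tilde{\mathsf b}(w)>\varepsilon\}$.

The *forward search* from $s$ is Dijkstra's algorithm with ties broken by label. On extracting $v$, it asks for the length of the out-list of $v$ and then for each entry. These queries have *level* $d(s,v)$. The search is a fixed sequence of queries with nondecreasing levels, and each query and its level are determined by the earlier answers. The *backward search* from $t$ is defined in the same way, with in-lists and levels $d(v,t)$.

**Fact 1.** *Suppose that we have the answers to all queries of level below $r$ in the forward search from $s$, and of level below $r'$ in the backward search from $t$. Then we can decide whether $r+r'\ge d(s,t)$, and if so we know all SPs from $s$ to $t$.*

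*Proof.* An edge $(u,v)$ of an SP satisfies $d(s,u)+d(v,t)<d(s,t)$. If $r+r'\ge d(s,t)$, one of the searches has therefore read it. The distance $d'$ from $s$ to $t$ along the edges read is always at least $d(s,t)$, and equals it in this case. So it suffices to test $r+r'\ge d'$. □

Given a set $\mathcal C$ of queries, the *radius* of a search is the level of its first query outside $\mathcal C$, or $\infty$ if there is none. The set $\mathcal C$ *settles* $(s,t)$ if the radii of the two searches sum to at least $d(s,t)$.

## 4 STATISTICAL PROPERTIES OF THE ANCHORED ESTIMATOR

We start with a bound on the number of essentially different vertices.

**Theorem 4.1.** *Let $z_1,\dots,z_m\in V\times V$ and $\eta\in(0,1]$. Suppose that any two distinct vertices $w,w'$ of a set $W$ satisfy $|f_w(z_i)-f_{w'}(z_i)|>\eta$ for some $i$. Then $|W|\le4000\,m^3\eta^{-15}$.*

Independent pairs rarely share a search. The following design has the accuracy of about $K^2$ independent pairs, although $2K$ endpoints touch all of its pairs.

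A *block* consists of independent uniform vertices $s_i,t_j,s_{ij},t_{ij}$, for $1\le i,j\le K$. The $s_i$ and $t_j$ are its *anchors*. For $g:V\times V\to[0,1]$, the *anchored estimator* is

$$X(g)=\frac1{K^2}\sum_{i,j}\big[g(s_{ij},t_j)+g(s_i,t_{ij})-g(s_i,t_j)\big].$$

Each of the $3K^2$ pairs has law $\pi$. We assign $(s_i,t_{ij})$ to the anchor $s_i$, and the other two pairs to $t_j$.

**Lemma 4.2.** *$X(g)$ has mean $\pi g$ and variance at most $3\pi g^2/K^2$.*

*Proof.* Let a dot denote averaging over an argument. Then $X(g)-\pi g=X_1+X_2-X_3$, where

$$\begin{aligned}
X_1&=K^{-2}\textstyle\sum_{i,j}[g(s_{ij},t_j)-g(\cdot,t_j)],\\
X_2&=K^{-2}\textstyle\sum_{i,j}[g(s_i,t_{ij})-g(s_i,\cdot)],\\
X_3&=K^{-2}\textstyle\sum_{i,j}[g(s_i,t_j)-g(s_i,\cdot)-g(\cdot,t_j)+\pi g].
\end{aligned}\tag{1}$$

Each bracket is an orthogonal projection of $g$, with mean zero and second moment at most $\pi g^2$. Of any two brackets, one averages to zero over a variable that is absent from the other. So the brackets are uncorrelated. □

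Thm. 4.1 gives bounds for all vertices at once, with no dependence on the graph.

**Theorem 4.3.**

*(a) Let $\mathcal G$ consist of the functions $f_w$, $f_w\mathbb 1_S$, and $\mathbb 1_S$, where $w\in V$ and $S$ ranges over a nested family of subsets of $V\times V$. Then $\mathbb E\max_{g\in\mathcal G}|X(g)-\pi g|\le C/K$.*

*(b) With $m$ samples, ab and bp have expected error at most $C/\sqrt m$.*

*(c) Draw $J=\lceil C\ln(2K)\rceil$ independent blocks. With probability at least $0.9$, for every $w$, at least $2J/3$ of them satisfy*

$$|X(f_w)-\pi f_w|\le20\sqrt{\mathsf v(w)}/K+16/K^2.$$

Part (b) removes the vertex-diameter from the sample size of [10, Thm. 5.2] for ab and bp.

## 5 THE BOCK FRAMEWORK

Bock runs the searches of all sampled pairs together, shares every answer among them, and gives up on a small fraction of the pairs.

> **Algorithm 1: Bock$(K,J,\gamma)$**
>
> 1. Draw $J$ independent blocks, list their $3JK^2$ pairs, and set $\mathcal C=\emptyset$.
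> 2. (*Settle.*) While more than a $\gamma$ fraction of the list is not settled by $\mathcal C$, pick an unsettled pair uniformly at random. For each of its two searches, ask the first query outside $\mathcal C$, and add it to $\mathcal C$.
> 3. Compute $X(f_w)$ for each block, using $0$ as the value of $f_w$ at unsettled pairs.
> 4. Return $\tilde{\mathsf b}(w)=\nu\cdot(\text{median of these }J\text{ values})$.

**Theorem 5.1.** *Let $Q$ be the cost on $G$ of any $(\gamma/440)$-detector. With probability at least $0.9$, Bock makes*

$$O\big(J(1+K^{3/2}\gamma^{1/2}+K^2\gamma)+\bar d\,\big)\cdot Q$$

*queries. Moreover, with probability at least $0.9$, all vertices $w$ satisfy:*

*(a) $|\tilde{\mathsf b}(w)-\mathsf b(w)|\le C(\gamma+1/K)$, if $J=1$;*

*(b) $|\tilde{\mathsf b}(w)-\mathsf b(w)|\le C(\gamma+1/K^2+\sqrt{\mathsf v(w)}/K)$, if $J$ is as in Thm. 4.3(c).*

Taking $\gamma=\Theta(\varepsilon)$ and $K=\Theta(1/\varepsilon)$ in (a) gives error $\varepsilon$ with ratio $O(1/\varepsilon+\bar d)$.

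For $\alpha,p\in(0,1)$, take $\gamma=\Theta(\alpha p)$ and $K=\Theta(1/(\alpha\sqrt p))$ in (b). Every vertex then has error at most $\alpha\max\{\mathsf b(w),p\}$, and the ratio is $O(\alpha^{-1}p^{-1/4}\log(2/(\alpha p))+\bar d)$.

The proof is at the end of Sect. 5.2.

### 5.1 What Every Correct Algorithm Must Read

Fix $G$ and a $\theta$-detector $\mathsf B$ whose cost on $G$ is $Q\le n/200$. In particular $n\ge200$. Let $\omega(e)$ be the probability that $\mathsf B$ reads the item $e$ on input $G$. For a set $Z$ of items, let $\omega(Z)=\sum_{e\in Z}\omega(e)\le Q$.

For a directed edge $e$, let $d(s,e)$ be the distance from $s$ to its tail, and $d(e,t)$ the distance from its head to $t$. For an undirected edge, use the nearer endpoint in each case. A set $Z$ of items *diverts* $(s,t)$ if

$$d(s,e)+d(e',t)<d(s,t)\quad\text{for some }e,e'\in Z.$$

Let $D(Z)$ be the $\pi$-measure of the diverted pairs.

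**Lemma 5.2.** *If $\omega(Z)\le1/4$, then $D(Z)\le\theta/(1-8/n)$.*

*Proof.* Call a vertex *quiet* if it and its incident edges have total $\omega$-value at most $1/50$. These totals sum to at most $2Q\le n/100$, so at least $n/2$ vertices are quiet.

For distinct quiet $h,h'$ and a small $\tau>0$, build $G_h$ as follows.

1. Replace each edge $(u,v)\in Z$ by edges $(u,h)$ and $(h,v)$ of weight $\tau$.
2. For each vertex $v\in Z$, add edges $(v,h)$ and $(h,v)$ of weight $\tau$.
3. Replace $h'$ by $h$ as an endpoint of every edge, so that $h'$ is isolated.

In the lists of vertices other than $h,h'$, a modified edge keeps the position of the edge it comes from, and added edges go at the end. Define $G_{h'}$ by exchanging the roles of $h$ and $h'$.

A query has the same answer in $G$, $G_h$, and $G_{h'}$, unless in $G$ it reads an item of $Z$, one of $h,h'$, or an edge incident to them. On $G$, the detector asks such a query with probability at most $1/4+2/50<1/3$. So for some choice of its random bits, $\mathsf B$ gives the same output on $G_h$ and $G_{h'}$ and is correct on both. Since $h$ is isolated in $G_{h'}$, this output omits $h$. Hence $h$ has BC at most $\theta$ in $G_h$.

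Let $(s,t)$ be diverted, with $s,t\notin\{h,h'\}$. For small $\tau$, every path of $G$ maps to a walk of $G_h$ that is no longer. So $G_h$ has a walk from $s$ to $t$ of length at most $d(s,e)+2\tau+d(e',t)<d(s,t)$. A path of $G_h$ that avoids $h$ is a path of $G$. Thus every SP from $s$ to $t$ in $G_h$ passes through $h$.

The diverted pairs that avoid $h,h'$ therefore have measure at most $\theta$. Average over $h,h'$: a given pair meets $\{h,h'\}$ with probability at most $8/n$. □

Call an item *heavy* if $\omega(e)>1/16$, and *light* otherwise. There are at most $16Q$ heavy items. Let $r_k^+(s)$ be the level at which the forward search from $s$ reads its $k$-th distinct light item, or $\infty$ if it never does. Define $r^-_\ell(t)$ likewise for backward searches, and let

$$U_{k,\ell}=\{(s,t):r^+_k(s)+r^-_\ell(t)<d(s,t)\}.$$

With $T=\lceil24Q\rceil$, define the *area* of a pair as

$$A(s,t)=\max\{k\ell/T^2:\ 1\le k,\ell\le T,\ (s,t)\in U_{k,\ell}\},$$

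or $0$ if there are no such $k,\ell$.

**Lemma 5.3.** *We have $\pi A\le11\theta$. Also, for all positive integers $L,T'$,*

$$\pi(U_{LT',LT'})\le\frac{(1+24Q/T')^2}{(1-8/n)(1-e^{-L})^2}\,\theta.\tag{2}$$

*Proof.* Let $Z$ contain each light item independently with probability $1/T'$, and put $u=Q/T'$. Then $\mathbb E\,\omega(Z)\le u$ and $\mathbb E\,\omega(Z)^2\le u^2+u/16$.

Split $Z$ greedily into groups, closing a group once its $\omega$-value exceeds $1/16$. There are at most $1+16\omega(Z)$ groups, each of value at most $1/8$. A pair diverted by $Z$ is diverted by the union of two groups, to which Lemma 5.2 applies. Therefore

$$\mathbb E D(Z)\le\frac{\theta\,\mathbb E(1+16\omega(Z))^2}{1-8/n}\le\frac{\theta(1+24u)^2}{1-8/n}.$$

A pair in $U_{k,\ell}$ is diverted if $Z$ contains one of the first $k$ light items of its forward search and one of the first $\ell$ of its backward search. Increasing events in a product space are positively correlated (Harris's inequality [5]). So this happens with probability at least $(1-e^{-k/T'})(1-e^{-\ell/T'})$.

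Taking $k=\ell=LT'$ gives (2). Taking $T'=T$ shows that each pair is diverted with probability at least $(1-1/e)^2A(s,t)$. Hence $\pi A\le4\theta/(0.96\,(1-1/e)^2)\le11\theta$. □

### 5.2 Settling a List of Pairs

**Theorem 5.4.** *Consider a random list of $N$ possibly dependent pairs, each with law $\pi$. Suppose that each pair is assigned to one of its two searches, and that at most $M$ searches (the anchors) receive pairs. Let $Q$ be the cost on $G$ of a $\theta$-detector. With probability at least $0.9$, Settle with $\gamma=440\theta$ makes*

$$O\big(1+\sqrt{MN\theta}+N\theta+\bar d\,\big)\cdot Q$$

*queries. The term $\bar d$ can be dropped if $Q\le n/200$.*

*Proof.* Settle never repeats a query. If $Q>n/200$, it makes at most $2(n+|E|)\le400(1+\bar d)Q$ queries. So assume $Q\le n/200$.

*A small settling set exists.* Let $\ell=\min\{T,\lceil T\sqrt{N\theta/M}\rceil\}$. Select all heavy items, and the first $\ell-1$ light items of each anchor. Consider a listed pair $(s,t)$ of area $A<1$. By symmetry, let it be assigned to the search from $t$.

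- If $AT<\ell$, put $k=\lfloor AT^2/\ell\rfloor+1\le T$. Then $(s,t)\notin U_{k,\ell}$. Select the first $k-1$ light items of $s$.
- If $AT\ge\ell$, put $\ell'=\lfloor AT\rfloor+1\le T$. Then $(s,t)\notin U_{T,\ell'}$. Select the first $T-1$ light items of $s$ and the first $\ell'-1$ of $t$.

Either case selects at most $2AT^2/\ell$ items. Let $\mathcal C^*$ consist of the in-range queries that read selected items. It settles every listed pair of area below $1$. By Lemma 5.3,

$$\mathbb E|\mathcal C^*|\le2\big(16Q+M(\ell-1)+22N\theta T^2/\ell\big)=O\big(1+\sqrt{MN\theta}+N\theta\big)\,Q.$$

The expected number of listed pairs of area $1$ is at most $11\theta N$. So with probability at least $0.95$, the set $\mathcal C^*$ leaves at most $\gamma N/2$ pairs unsettled.

*Settle competes with this set.* Fix such a list. In each iteration, with probability at least $1/2$, the chosen pair is settled by $\mathcal C^*$. One of its searches then has a larger radius under $\mathcal C^*$ than under $\mathcal C$. The first query of that search outside $\mathcal C$ therefore belongs to $\mathcal C^*$, and it is now asked.

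This can happen at most $|\mathcal C^*|$ times. So Settle makes at most $2|\mathcal C^*|$ iterations and $4|\mathcal C^*|$ queries in expectation. Markov's inequality completes the proof. □

*Proof of Thm. 5.1.* For the cost, apply Thm. 5.4 with $M=2JK$ and $N=3JK^2$.

If $J=1$, the unsettled pairs change $X(f_w)$ by at most $3\gamma$. So (a) follows from Thm. 4.3(a) and Markov's inequality.

In general, at most $J/10$ blocks contain more than $30\gamma K^2$ unsettled pairs. On the event of Thm. 4.3(c), for each $w$, more than half of the computed values are then within $20\sqrt{\mathsf v(w)}/K+16/K^2+30\gamma$ of $\pi f_w$. So is their median, which gives (b). □

### 5.3 Progressive Algorithm

Thm. 5.1 compares Bock with competitors that are more accurate by a constant factor. The variant Bock-P reduces this factor to $1+\kappa$, for any $\kappa\in(0,1]$.

Let $I_R(s,t)$ be $1$ if the levels of the $(R+1)$-th queries of the two searches sum to at least $d(s,t)$, and $0$ otherwise. A nonexistent query has level $\infty$. The function $I_R$ is nondecreasing in $R$.

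> **Algorithm 2: Bock-P$(\varepsilon,\kappa)$**
>
> Draw one block with $K=\lceil C/(\kappa\varepsilon)\rceil$. Never repeat a query. For $R=1,2,4,\dots$:
>
> 1. Run the first $R$ queries of each anchor's search.
> 2. For each pair, run its other search until the test of Fact 1 succeeds or it has run $R$ queries. Use the levels of the next queries of the two searches as $r,r'$. This determines $I_R$ and every $f_wI_R$ at the pair.
> 3. Abandon the round as soon as it needs more than $\Lambda KR$ new queries, where $\Lambda=\Lambda(\kappa)\ge1$.
> 4. If the round is completed and $\nu X(1-I_R)\le(2+\kappa/2)\varepsilon$, return $\tilde{\mathsf b}(w)=\varepsilon+\nu X(f_wI_R)$.

**Theorem 5.5.** *For every $\kappa\in(0,1]$ there is a constant $C_\kappa$ such that the following holds for all $G$ and $\varepsilon\in(0,1)$. With probability at least $0.9$, Bock-P has error at most $(1+\kappa)\varepsilon$ and makes at most*

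$$C_\kappa\,(1/\varepsilon+\bar d)\cdot\mathrm{OPT}_\varepsilon(G)$$

*queries.*

*Proof.* The algorithm stops at the latest when $R\ge2(n+|E|)$. By Thm. 4.3(a), with probability at least $0.95$ we have $\nu|X(g)-\pi g|\le\kappa\varepsilon/4$ for all $g$ of the form $f_wI_R$ or $1-I_R$. Call this event $\mathcal E$, and put $u_R=\nu\pi(1-I_R)$.

*Error.* On $\mathcal E$, the final round has $u_R\le(2+3\kappa/4)\varepsilon$. Since $\mathsf b(w)-\nu\pi(f_wI_R)\in[0,u_R]$, we get

$$-(1+\kappa/4)\varepsilon\le\mathsf b(w)-\tilde{\mathsf b}(w)\le(1+\kappa)\varepsilon.$$

*Cost.* Put $\theta=2\varepsilon$ and take a $\theta$-detector of cost $Q\le2\,\mathrm{OPT}_\varepsilon(G)$. Let $L=L(\kappa)\ge200$ be a large integer. If $Q>n/L$, the bound $2(n+|E|)$ suffices. Otherwise $n\ge L$. With $T'=\lceil LQ\rceil$ and $L$ large enough, (2) gives $\nu\pi(U_{LT',LT'})\le(2+\kappa/4)\varepsilon$.

Let $R$ be the least power of two with $R\ge2(16Q+LT')$, so $R=O(L^2Q)$. Any $R$ queries of a search read at least $LT'$ distinct light items. Hence $I_R=1$ outside $U_{LT',LT'}$, and $u_R\le(2+\kappa/4)\varepsilon$. On $\mathcal E$, round $R$ therefore passes the test if it is completed.

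In that round, each anchor has reached its $T$-th light item or has finished. For a pair of area $A<1$, the other search thus reads at most $\lfloor AT\rfloor\le AR$ light items. For $A=1$ it reads at most $R=AR$. By Lemma 5.3, the expected number of new queries that the round needs is at most

$$2KR+2(16Q+3K^2\cdot11\theta R)=O(KR/\kappa).$$

For large $\Lambda$, it is abandoned with probability at most $0.05$. All rounds up to $R$ together make at most $2\Lambda KR=O_\kappa(Q/\varepsilon)$ queries. □

### 5.4 Extensions

**Confidence.** Run $O(\log(1/\delta))$ copies in turn, one query at a time, until $80\%$ have finished, and return the medians of their estimates. By Chernoff's bound, the guarantees then hold with probability $1-\delta$, at a factor $O(\log(1/\delta))$ in cost.

**Unweighted graphs.** Suppose that $G$ is unweighted, its lists have length at most $\Delta$, and the competitor is correct only on unweighted multigraphs. Then Bock has ratio $O(\Delta^2/\varepsilon)$ for additive error.

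To see this, use $\tau=1$ and add $2$ to the left sides in the definitions of "diverts" and $U_{k,\ell}$. Lemma 5.2 still holds: an SP from $s$ towards $e$ can be left for $h$ at its first modified edge, and symmetrically for $t$. So $\mathcal C^*$ falls short of settling its pairs by at most $2$.

Now add all queries at the anchors, at the endpoints of edges read by $\mathcal C^*$, and at the neighbors of these vertices. This raises the radius of every anchor by at least $2$, and gives a set of size $O(\Delta^2)(M+|\mathcal C^*|)$, where $M=O(1/\varepsilon)$. The rest of the proof is unchanged.

## 6 LOWER BOUNDS AND COMPARISON OF THE ESTIMATORS

Fix $c\in(0,1]$, on which the constants of this section may depend. We take $\varepsilon$ small and $n$ large in terms of $\varepsilon$, and put $\theta=c\varepsilon$.

We bound $\mathrm{OPT}_\theta(G)$ by *verifiers*. A verifier compares some lists of its input with those of $G$. If they all agree, it outputs the BC values of $G$. Otherwise it reads the whole input.

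**Theorem 6.1.** *Let $d\ge4$. Suppose that an algorithm has error at most $\varepsilon$ with probability at least $0.9$ on every graph. Then on some $G$ with $\bar d\le d$, it makes $\Omega(1/\varepsilon+d)\cdot\mathrm{OPT}_{c\varepsilon}(G)$ queries with probability at least $1/4$.*

*Proof.* In the directed case, give each edge at a leaf below both orientations.

*The term $1/\varepsilon$.* Take vertices $x,y$ and $n-2$ leaves. Join each leaf to $x$ with weight $1$, and to $y$ with weight $1$ (a *short* leaf) or $2$. If a fraction $\beta$ of the leaves is short, then $\mathsf b(y)=\beta^2/2+O(1/n)$.

In any input where two leaves have the same lists as in $G$, the SPs between them are the same as in $G$. Indeed, the first and last edges of a path between them already weigh at least $2$. So if at most a $\theta/8$ fraction of the leaves differ, the BC values of $G$ have error at most $\theta$. Checking $O(1/\theta)$ random leaves detects a larger fraction with probability $2/3$. Thus $\mathrm{OPT}_\theta(G)=O(1/\varepsilon)$.

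Now make the leaves short independently, with probability either $1/2$ or $1/2+10\varepsilon$. The algorithm tells the two cases apart with probability at least $0.89$. If on every such graph it stopped within $q$ queries with probability $3/4$, its truncation would succeed with probability $0.64$. A query reveals at most one coin, so the standard bound for biased coins gives $q=\Omega(\varepsilon^{-2})$.

*The term $d$.* Let $G_0$ consist of two equal stars with centers $x,y$, and $k=\lfloor(d-2)n/2\rfloor$ loops at each center. Obtain $G_i$ by replacing the $i$-th loops at $x$ and $y$ with edges $(x,y)$ and $(y,x)$. Then $\mathsf b(x)$ is $1/4+O(1/n)$ in $G_0$ and $3/4+O(1/n)$ in $G_i$.

A verifier for $G_i$ checks all leaves and the two new edges. Every other edge then has both ends in $\{x,y\}$ and does not affect BC. So $\mathrm{OPT}_\theta(G_i)=O(n)$.

For some $i$, the first $k/10$ queries of the algorithm on $G_0$ read an $i$-th loop with probability at most $1/10$. If it stopped within $k/10$ queries on $G_i$ with probability $3/4$, its outputs on $G_0$ and $G_i$ would agree with probability at least $0.65$. This contradicts its accuracy. □

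We now complete Table 1. One bp sample reads all of the first graph above, so bp has ratio $\Omega(\varepsilon n)$.

For $N$ independent pairs, Thm. 5.4 with $M=N$ gives ratio $O(1+N\sqrt\varepsilon+\bar d)$. Here $N=O(\varepsilon^{-2})$ suffices for ab, by Thm. 4.3(b), and $N=O(\varepsilon^{-2}\log n)$ suffices for rk [23]. Both resulting bounds are tight.

**Theorem 6.2.** *There are directed graphs with $\bar d=O(1)$ on which error $\varepsilon$ requires at least $N_0$ samples, where $N_0=\Theta(\varepsilon^{-2})$ for ab and $N_0=\Theta(\varepsilon^{-2}\log n)$ for rk. With probability $1-o(1)$, settling half of $N\ge N_0$ independent pairs takes $\Omega(N_0\sqrt\varepsilon)\cdot\mathrm{OPT}_{c\varepsilon}(G)$ queries.*

*Proof.* Take $q^2$ leaves, in $q$ groups of size $q$, with $q$ even.

- Half of the leaves point to a vertex $x$ and half to a vertex $y$. Both $x$ and $y$ point to $z$. These edges have weight $1$.
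- A chain of $q$ diamonds, of total length $4$, leads from $z$ to $z'$. A diamond is two parallel two-edge paths of equal length. The vertex $z'$ points to every leaf with weight $1$.
- Each group $g$ has vertices $o_g,i_g$, with $q$ loops each. Every leaf $v$ of the group has edges $(v,o_g)$ and $(i_g,v)$ of weight $3$.

Distinct leaves are at distance $7$.

The verifier checks the out-lists of $x$, $y$, and the chain vertices other than $z'$, and the in-lists of all chain vertices. It checks $O(1/\theta)$ random leaves. For $O(\theta^{-1/2})$ random groups, it checks the out-list of $o_g$ and the in-list of $i_g$. It remains to consider inputs in which the fixed lists agree, at most a $\theta/8$ fraction of the leaves differ, and at most a $\sqrt\theta/2$ fraction of the groups differ.

Let $s\ne t$ be unchanged leaves. If the group of $s$ is unchanged, every path from $s$ to $t$ first follows the chain to $z'$, at length $6$. Its last edge comes from $z'$ or has weight $3$. So the SPs are those of $G$. The symmetric argument applies if the group of $t$ is unchanged. The remaining pairs have measure at most $\theta/2+O(1/q)$. Hence $\mathrm{OPT}_\theta(G)=O(q/\sqrt\varepsilon)$.

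On pairs of distinct leaves, $f_x$ is a fair coin, so ab needs $\Omega(\varepsilon^{-2})$ samples. The paths of rk choose sides in the diamonds by independent fair coins. By the binomial lower tail bound, the two sides of a diamond receive estimates more than $2\varepsilon$ apart with probability at least $e^{-C(1+\varepsilon^2N)}$. Given the pairs, these $q$ events are independent, so rk needs $\Omega(\varepsilon^{-2}\log q)$ samples.

To settle distinct leaves $(s,t)$, one radius must exceed $3$. This requires the $q$ queries of the out-list of $o_g$ for the group of $s$, or of the in-list of $i_g$ for the group of $t$.

Cut the sample into sublists of between $N_0$ and $2N_0$ pairs. Call a sublist *good* if its endpoints are leaves from distinct groups. Since $N_0^2=o(q)$, with probability $1-o(1)$ the good sublists hold three quarters of the pairs. If half of all pairs are settled, then some good sublist has a quarter of its pairs settled. This takes at least $N_0q/4$ queries. □

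## 7 CONCLUSIONS

When cost is measured in accesses to the graph, the estimator can be chosen before seeing the graph. The anchored estimator is within a factor $O(1/\varepsilon+\bar d)$ of every correct algorithm on every input, and no algorithm has a smaller ratio. Among the three standard estimators, only ab has a ratio independent of $n$, which agrees with the experiments of [10].

The ratios count queries, and we do not claim them for running time. As in [14], competitors must be correct on multigraphs. We have not optimized constants or run experiments, and we do not know whether the exponent $1/4$ for relative error is optimal.

## A ADDITIONAL MATERIALS

### A.1 Missing Proofs

We first prove Thm. 4.1. Discard the pairs whose endpoints are equal or at infinite distance, and delete from $W$ the at most $2m$ endpoints of the others.

For a remaining pair $x$, let $\varphi_x(w)$ be the probability that a uniform SP of $x$ contains $w$. On $W$ it equals $f_w(x)$. Let $d_x(w)$ be the distance from the source of $x$ to $w$.

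If $w$ precedes $w'$ on an SP of $x$, then $d_x(w')=d_x(w)+d(w,w')$. The triangle inequality then gives, for any pair $z$:

> $(*)$ The function $d_z-d_x$, with values in $\mathbb R\cup\{\infty\}$, is nonincreasing along every SP of $x$. It is equal at two vertices that an SP of $x$ and an SP of $z$ visit in the same order.

Say that $z$ is *parallel* to $x$ on a set $U$ if $d_z-d_x$ is finite and constant on $U$. The SPs of both pairs then visit $U$ in increasing order of $d_x$.

**Lemma A.1.** *Let $z$ be parallel to $x$ on $U$, let $\varphi_x\ge\eta$ on $U$, and put $\psi=\varphi_z/\varphi_x$. Let $w_1,w_2,\dots$ be the vertices of $U$ on a uniform SP of $x$, in order. Then*

$$\mathbb E\sum_i|\psi(w_{i+1})-\psi(w_i)|\le4/\eta.$$

*Proof.* Let $P,P'$ be independent uniform SPs of $x$ and $z$. For $w,w'\in U$, let $F_x(w,w')$ be the probability that $P$ contains $w$ and that its next vertex in $U$ is $w'$. Define $F_z$ from $P'$ in the same way.

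Then $\varphi_z(w)F_x(w,w')$ is the probability that both paths contain $w$ and that $w'$ follows it on $P$. Likewise, $\varphi_x(w)F_z(w,w')$ is the probability that both contain $w$ and that $w'$ follows it on $P'$.

Suppose that both paths contain $w$ and share a later vertex of $U$. Exchange their segments from $w$ to the first such vertex. Both segments are shortest, so this is an involution on such pairs of SPs. It preserves probability and exchanges the two successors of $w$ in $U$. These outcomes therefore contribute equally to the two probabilities.

In the remaining outcomes, $w$ is the last common vertex in $U$. This holds for at most one $w$, so

$$\sum_{w,w'}|\varphi_z(w)F_x(w,w')-\varphi_x(w)F_z(w,w')|\le2.$$

Dividing by $\varphi_x(w)\ge\eta$ gives $\sum|\psi(w)F_x(w,w')-F_z(w,w')|\le2/\eta$. The same argument backwards from $w'$ gives $\sum|\psi(w')F_x(w,w')-F_z(w,w')|\le2/\eta$. Hence $\sum F_x(w,w')\,|\psi(w)-\psi(w')|\le4/\eta$. □

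Call $U$ *$x$-regular* if it lies on a single SP of $x$, and on $U$ the function $\varphi_x$ is at least $\eta$ and varies by at most $\eta^2/2$.

Any set on which $\varphi_x\ge\eta$ has an $x$-regular subset with at least an $\eta^3/2$ fraction of its vertices. Indeed, some SP contains an $\eta$ fraction of the set, and $[\eta,1]$ is covered by at most $2/\eta^2$ intervals of length $\eta^2/2$.

**Lemma A.2.** *Let $U\subseteq W$ be $x$-regular and $y$-regular, where $x=y$ is allowed, and let the two SPs order $U$ identically or oppositely. Suppose that, for each of the given pairs $z$, the set $U$ splits into at most $k$ intervals of this order, on each of which $\varphi_z<\eta$, or $z$ is parallel to $x$, or $z$ is parallel to $y$. Then $|U|\le10mk/\eta^4$.*

*Proof.* Let $S$ be the set of vertices of $U$ that lie on both of two independent uniform SPs, one of $x$ and one of $y$. Then $\mathbb E|S|\ge\eta^2|U|$. Any two consecutive vertices $w,w'$ of $S$ form a *$z$-jump* for some $z$, meaning that $|\varphi_z(w)-\varphi_z(w')|>\eta$.

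Fix $z$. Fewer than $k$ of its jumps cross between intervals, and none lies inside an interval where $\varphi_z<\eta$. Inside an interval where $z$ is parallel to $x$, we have $\psi\le1/\eta$, so a jump satisfies

$$\eta<\varphi_x(w)|\psi(w)-\psi(w')|+\psi(w')|\varphi_x(w)-\varphi_x(w')|\le|\psi(w)-\psi(w')|+\eta/2.$$

Passing to a subsequence cannot increase total variation. By Lemma A.1, the interval therefore contains at most $8/\eta^2$ jumps in expectation. The same holds with $y$ in place of $x$. Thus

$$\eta^2|U|\le1+mk(1+8/\eta^2)\le10mk/\eta^2.\qquad\square$$

*Proof of Thm. 4.1.* At most one vertex of $W$ has $\varphi_z<\eta$ for all $z$. So, if $|W|\ge2$, there are a pair $x$ and an $x$-regular set $U\subseteq W$ with $|U|\ge\eta^3(|W|-1)/(2m)$. Order $U$ along its SP.

By $(*)$, the level sets of $d_y-d_x$ in $U$ are intervals, for each pair $y$. Count the level sets that contain a vertex with $\varphi_y\ge\eta$. Let $k\ge1$ be the largest count over all $y$. Lemma A.2, with both reference pairs equal to $x$ and with $2k+1$ intervals, gives $|U|\le30mk/\eta^4$.

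It remains to bound $k$. Take a pair $y$ that attains it, and choose one vertex with $\varphi_y\ge\eta$ in each of the $k$ level sets. Pass to a $y$-regular subset $U'$ of these, with $|U'|\ge\eta^3k/2$. Since $d_y-d_x$ is injective on $U'$, $(*)$ shows that $x$ and $y$ order $U'$ oppositely.

Fix a pair $z$. By $(*)$, both $d_z-d_x$ and $d_z-d_y$ are monotone on $U'$. Let $a_1$ be the first vertex with $\varphi_z\ge\eta$. Take the interval from $a_1$ to the last vertex that shares with $a_1$ its value of one of these two functions. On this interval, $z$ is parallel to $x$ or to $y$. Let $a_2$ be the first vertex after the interval with $\varphi_z\ge\eta$, and repeat.

Any two of the vertices $a_i$ differ in both functions. An SP of $z$ through two of them would visit them in the order of $x$ or in that of $y$, contradicting $(*)$. So $\sum_i\varphi_z(a_i)\le1$, and there are at most $1/\eta$ of them.

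Lemma A.2 now applies to $U'$ with at most $3/\eta$ intervals, and gives $|U'|\le30m/\eta^5$. Hence $k\le60m/\eta^8$, so $|U|\le1800m^2/\eta^{12}$ and $|W|\le1+3600m^3/\eta^{15}$. Restoring the deleted endpoints proves the theorem. □

*Proof of Thm. 4.3(a) and (b).*

*Covering numbers.* Let $\rho$ be any distribution on pairs. Suppose that the functions $f_w$, for $w\in W$, are pairwise more than $\eta$ apart in $L^2(\rho)$, and that $|W|\ge2$. Any two of them differ by more than $\eta/2$ on a set of measure at least $3\eta^2/4$.

So, with positive probability, $\lceil3\eta^{-2}\ln|W|\rceil$ pairs drawn from $\rho$ separate all of them at resolution $\eta/2$. Thm. 4.1 gives $|W|\le C\eta^{-21}\ln^3|W|$, and thus $|W|\le C\eta^{-22}$.

Among nested indicators, at most $1+\eta^{-2}$ are pairwise $\eta$ apart. Multiplying nets, we see that $\mathcal G$ has an $\eta$-net in $L^2(\rho)$ of size at most $(2/\eta)^C$.

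*Chaining.* Fix pairs $z_1,\dots,z_m$. Let $\xi_1,\dots,\xi_m$ be random signs such that $\|\sum_i a_i\xi_i\|_p\le p\|a\|_2$ for all $a\in\mathbb R^m$ and $p\ge2$. By the Khintchine–Bonami inequalities [5], this holds for independent uniform signs $\lambda_i$, and for the products $\lambda_i\lambda'_j$ of two independent such families. We claim that

$$\mathbb E\max_{g\in\mathcal G}\Big|\sum_i\xi_ig(z_i)\Big|\le C\sqrt m.\tag{3}$$

Take nets at the scales $2^{-l}$ for the uniform distribution on the $z_i$, starting from the zero function at $l=0$. Write each $g$ as the sum of the differences of its successive approximations. At step $l\ge1$ there are at most $2^{Cl}$ differences, each of Euclidean norm at most $3\cdot2^{-l}\sqrt m$. Using moments of order $p=Cl$, their expected maximal contribution is at most $6Cl\,2^{-l}\sqrt m$. Summing over $l$ gives (3).

*Symmetrization.* We use the standard inequality [5] that the expected maximum absolute value of centered sums of independent terms is at most twice that of the uncentered sums with random signs.

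Conditionally on the anchors, this inequality and (3) bound $\mathbb E\max_g|X_1|$ and $\mathbb E\max_g|X_2|$ in (1) by $C/K$. Applying it first in the $s_i$ and then in the $t_j$ gives

$$\mathbb E\max_g|X_3|\le\frac4{K^2}\,\mathbb E\max_g\Big|\sum_{i,j}\lambda_i\lambda'_j\,g(s_i,t_j)\Big|\le\frac CK.$$

This proves (a). One application proves (b) for ab. As observed in [10], bp is the conditional expectation of ab given the sources, so Jensen's inequality gives (b) for bp. □

*Proof of Thm. 4.3(c).* Put $\eta=K^{-2}$ and $\sigma_w=20\sqrt{\mathsf v(w)}/K$. For each block, let

$$Y_w=|X(f_w)-\pi f_w|-\sigma_w.$$

By Lemma 4.2 and Chebyshev's inequality, $\Pr(Y_w>0)\le3/400$.

Let $\mathcal F$ be the event that, for some $w$, more than $J/3$ blocks have $Y_w>16\eta$. Draw $J$ further independent *ghost* blocks. Given $\mathcal F$ and such a $w$, with probability at least $1/2$ at most $J/50$ ghost blocks have $Y_w>0$.

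Condition on the unordered couples formed by the $j$-th block and the $j$-th ghost. They contain $6JK^2$ pairs. By Thm. 4.1, $V$ splits into at most $(2JK)^C$ classes such that, within a class, the value of $f_w$ at each of these pairs varies by at most $2\eta$, and $\pi f_w$ and $\sigma_w$ vary by at most $\eta$. In each block, $Y_w$ then varies by at most $8\eta$ within a class.

Choose a representative $w'$ of each class, and mark the blocks with $Y_{w'}>8\eta$. If both events above occur, then for some class the marked original blocks outnumber the marked ghost blocks by more than $0.3J$.

For a fixed class, this difference is a sum of at most $J$ independent uniform signs. By Hoeffding's inequality and the union bound,

$$\Pr(\mathcal F)\le2\,(2JK)^C e^{-0.045J}.$$

This is at most $0.1$ when $J$ is a sufficiently large constant multiple of $\ln(2K)$. □
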